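# Counting the stripes of directionally sparse optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directional sparsity term confines optimal controls to a union of stripes. We ask how many stripes there are when the weight $\alpha$ of the $L^2$ control cost is small. We treat the Poisson and heat equations with one sparse direction, a smooth desired state, and no control bounds. The solution for $\alpha=0$ is assumed to be nondegenerate and supported on $J\ge1$ intervals and $I$ points. Although the controls converge as $\alpha\to0$, the number of stripes diverges: it equals $2J\log_3\log(1/\alpha)+O(1)$. For small $\alpha$ away from a sequence of thresholds we determine this number exactly, by a formula that depends on the data only through $I$ and $J$. The additional stripes have a universal width and profile, and their masses obey a cube-root recursion. As a consequence, the measure of the support converges from below, at the exact rate $\alpha^{1/6}$. We show that the nondegeneracy condition is stable and verify it in examples for both equations.

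**Key words.** directional sparsity, optimal control, control device placement, vanishing regularization, fourth-order obstacle problem

**AMS subject classifications.** 49K20, 49K40, 34E15, 34C10

## 1. Introduction

Herzog, Stadler, and Wachsmuth [6] introduced a control cost that selects locations for actuators. With one sparse direction, $\Omega=(0,1)\times\Omega_2$, and without control bounds, their problem reads

$$(\mathcal P_\alpha)\qquad \text{Minimize}\quad \frac12\|\mathcal Su-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{1,2},$$

where $\mathcal S$ is the control-to-state map, $\beta>0$, and

$$\|u\|_{1,2}=\int_0^1\|u(x,\cdot)\|_{L^2(\Omega_2)}\,\mathrm dx .$$

For $\alpha>0$, the set of all $x$ at which the solution $u_\alpha(x,\cdot)$ is nonzero is open. We call its connected components the *stripes* of $u_\alpha$ and denote their number by $N(\alpha)$. Their total length is the device cost $\|u_\alpha\|_{0,2}$ of [6], while $N(\alpha)$ is the number of separate devices.

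As $\alpha\to0$, the controls converge to a measure $u_0$. Suppose that $u_0$ is supported on $J$ intervals and $I$ points and satisfies strict complementarity (Assumption 2.4). One would expect $N(\alpha)=I+J$ for small $\alpha$. We prove that this fails whenever $J\ge1$. There is an absolute constant $\Lambda_*>0$ such that, with

$$\xi(\alpha):=\log_3\frac{\log(1/\alpha)}{\Lambda_*},\tag{1.1}$$

we have

$$N(\alpha)=I+J+2J\lfloor\xi(\alpha)\rfloor\tag{1.2}$$

for all small $\alpha$ for which $\xi(\alpha)$ stays a fixed distance away from the integers. For the remaining small $\alpha$, the error in (1.2) is bounded.

The mechanism is as follows. The measure $u_0$ has an atom at each end of each interval. For $\alpha>0$ the atom becomes a stripe of width of order $\alpha^{1/4}$, which a gap of order $\alpha^{1/6}$ separates from the rest of the interval. The inner end of this gap behaves like a new edge with a smaller atom, so the process repeats. Each repetition takes the cube root of the suitably scaled mass, and about $\log_3\log(1/\alpha)$ repetitions are needed to reach order one.

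We now relate this to earlier work. The computations in [6, section 5.2] indicate that the controls concentrate at the edges of their support as $\alpha\to0$. The measure-valued parabolic problem is analyzed in [8], and semilinear problems in [2]. Regularization error estimates for undirected sparsity with control bounds are given in [14]. The closest result on the pattern of the support appears to be that of Tröltzsch and Wachsmuth [12]. For a sparse boundary control problem, they show that the number of switching points near a finite-order zero of the switching function stays bounded as $\alpha\to0$, and that these points converge. Stability of a finite support under a nondegeneracy condition is known in sparse deconvolution [3]. Our phenomenon also differs from Fuller's chattering [15], where switching points accumulate geometrically in the unregularized solution.

Our proof reduces the optimality system to the equation of a beam on a tensionless elastic foundation. Lift-off of such beams is a classical subject in mechanics; see [13]. For beams modeled by plane elasticity, a universal pressure profile replacing the concentrated edge force was found in [7]. After scaling, our equation has the suspension bridge nonlinearity of Lazer and McKenna [10]. We borrow two monotone functionals for such equations from [1, 5], and our sign arguments are in the tradition of [11]. We are not aware of an earlier count of the stripes, or of a doubly logarithmic law in these contact problems.

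The paper is organized as follows. Section 2 derives a scalar equation for the norm of the adjoint state. Section 3 studies its oscillations and defines $\Lambda_*$. Section 4 proves (1.2) (Theorem 4.5), describes the individual stripes (Theorem 4.6), and computes the device cost (Corollary 4.7). Section 5 contains examples.

**Notation.** Functions on $\Omega$ are regarded as functions of $x\in(0,1)$ with values in $X=L^2(\Omega_2)$. The norm and scalar product of $X$ are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and primes denote derivatives in $x$. We also write $|S|$ for the measure of a set, $r_+=\max(r,0)$, and $f\sim g$ if $f/g\to1$. The state $y=\mathcal Su$ solves

$$-y''+By=u,\qquad y(0)=y(1)=0,$$

in one of two settings.

*Example 1.1 (Poisson equation).* Here $\Omega_2$ is a bounded Lipschitz domain and $B$ is its negative Dirichlet Laplacian. We set $\Gamma=B^{1/2}$ and $\mathcal Y=C^2([0,1];D(B^2))$.

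*Example 1.2 (heat equation).* Here $\Omega_2=(0,T)$ and $B=\partial_t$ with zero initial value. Thus $B^\star=-\partial_t$ with zero terminal value. We set $\Gamma v=v(0)/\sqrt2$ and $\mathcal Y=C^1(\bar\Omega)\cap C^2([0,1];X)$.

In both cases $\langle B^\star v,v\rangle=|\Gamma v|^2$ for $v\in D(B^\star)$. Moreover, $\mathcal S$ and $\mathcal S^\star$ map $L^2(\Omega)$ boundedly into $H^2(0,1;X)$, and into $L^2(0,1;D(B))$ and $L^2(0,1;D(B^\star))$, respectively.

**Standing assumptions.** We are in the setting of Example 1.1 or 1.2, $y_d\in\mathcal Y$, and $\beta>0$ is fixed.

## 2. Analysis of the problem

### 2.1. Optimality conditions and the limit problem

Write $y_\alpha=\mathcal Su_\alpha$ and $p_\alpha=\mathcal S^\star(y_d-y_\alpha)$. For $\alpha>0$, the unique solution satisfies [6, Lemma 3.1]

$$u_\alpha=\varrho_\alpha p_\alpha,\qquad \varrho_\alpha=\alpha^{-1}\bigl(1-\beta/|p_\alpha|\bigr)_+ .\tag{2.1}$$

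With $w_\alpha:=|p_\alpha|-\beta$ we have $|u_\alpha|=\alpha^{-1}(w_\alpha)_+$. Hence the stripes are the components of $\{w_\alpha>0\}$. Comparison with $u=0$ bounds $\|y_\alpha\|_{L^2(\Omega)}$ and $\|u_\alpha\|_{1,2}$, and therefore also $\int\varrho_\alpha\le\beta^{-1}\|u_\alpha\|_{1,2}$.

The operator $\mathcal S^\star:L^2(\Omega)\to C_0((0,1);X)$ is compact and has dense range. So $\mathcal S$ extends injectively to the dual space of $X$-valued measures. We pose $(\mathcal P_0)$ in that space, with the total variation norm in place of $\|\cdot\|_{1,2}$. The next lemma is standard; compare [8].

**Lemma 2.1.** *Problem $(\mathcal P_0)$ has a unique solution $u_0$. It is characterized by*

$$|p_0|\le\beta,\qquad u_0=\beta^{-1}p_0\,\mu,\tag{2.2}$$

*where $\mu\ge0$ is a finite measure supported in $K:=\{|p_0|=\beta\}$. As $\alpha\to0$, we have $p_\alpha\to p_0$ uniformly and $|u_\alpha|\,\mathrm dx\rightharpoonup\mu$.*

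*Proof.* Existence follows from weak-$*$ compactness and uniqueness from injectivity. Condition (2.2) says that $p_0/\beta$ is a subgradient of the norm at $u_0$. Comparing $u_\alpha$ with mollifications of $u_0$ shows that every weak-$*$ cluster point of $u_\alpha$ solves $(\mathcal P_0)$. Thus $u_\alpha\rightharpoonup u_0$, and compactness gives $p_\alpha\to p_0$. Finally, $|u_\alpha|=\langle u_\alpha,p_\alpha\rangle/\max(\beta,|p_\alpha|)$. ∎

### 2.2. A scalar equation

In the next two lemmas, $E\subset(0,1)$ is a compact interval, $\alpha$ ranges over $(0,1]$, and $y_d$ ranges over a compact subset of $\mathcal Y$. We omit the index $\alpha$ in the proofs.

**Lemma 2.2.** *The functions $p_\alpha$ and $\Gamma p_\alpha$ form relatively compact families in the vector-valued spaces $C^2(E)$. The states $y_\alpha$ are relatively compact in $C(E;X)$ and bounded in $C^1(E;X)$.*

*Proof.* In Example 1.1, expand in eigenfunctions of $B$, with eigenvalues $\lambda_k$. Since $\varrho$ is scalar,

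$$-y_k''+\lambda_ky_k=\varrho p_k,\qquad -p_k''+\lambda_kp_k=y_{d,k}-y_k .$$

Hence $0\le\int\varrho p_k^2=\int y_k(y_{d,k}-y_k)$. This gives $\|y_k\|_2\le\|y_{d,k}\|_2$ and, by Cauchy–Schwarz, $\|\varrho p_k\|_1\le C\|y_{d,k}\|_2$. Using $\lambda_k\|y_k\|_1\le\|\varrho p_k\|_1$, we obtain

$$\|y_k\|_{C^1}+\|p_k\|_{H^2}\le C\|y_{d,k}\|_2,\qquad \|p_k\|_{H^3}\le C(1+\lambda_k)\|y_{d,k}\|_{H^1}.$$

So $y$ is bounded in $C^1([0,1];D(B^2))$ and $p$ in $H^3(0,1;D(B))$. The claim follows by compact embedding.

In Example 1.2, $p$ is bounded in $L^\infty(0,T;H_0^1(0,1))$, so $|u(x,t)|\le C\varrho(x)$ pointwise. By the method of images, the Dirichlet heat kernel $\mathcal G$ satisfies

$$\int_0^T|\mathcal G_x(x,\tilde x,t)|\,\mathrm dt\le C,\qquad |\mathcal G|+t|\mathcal G_t|\le Ct^{-1/2}.$$

As $\varrho$ is bounded in $L^1$, Duhamel's formula shows that $y$ is uniformly Lipschitz in $x$ and uniformly $\frac12$-Hölder in $t$. The local Schauder estimate up to the initial surface [9, Theorem IV.10.1], applied backward in time, bounds $p$ in $C^{5/2,5/4}(E\times[0,T])$. The Arzelà–Ascoli theorem completes the proof. ∎

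**Lemma 2.3.** *Consider those $(\alpha,y_d)$ for which $|p_\alpha|\ge\beta/2$ on $E$. Then*

$$w_\alpha''''+\alpha^{-1}(w_\alpha)_+=g_\alpha\quad\text{on }E,\tag{2.3}$$

*where the functions $g_\alpha$ form a relatively compact subset of $C(E)$.*

*Proof.* Write $f\simeq\tilde f$ if the differences $f-\tilde f$ are relatively compact in $C(E)$. Put $e=y-y_d\in H^2(0,1;X)$, so that $p''=B^\star p+e$. By interior regularity, this equation may be differentiated twice in $x$. For $q=|p|^2/2$ we find

$$\begin{aligned}
q''&=|p'|^2+|\Gamma p|^2+\langle p,e\rangle,\\
(|p'|^2)''&=2|p''|^2+2|\Gamma p'|^2+2\langle p',e'\rangle,\\
\langle p,e\rangle''&=\langle p'',e\rangle+2\langle p',e'\rangle+\langle p''-e,y\rangle-\langle p,u+y_d''\rangle .
\end{aligned}$$

The last line uses $\langle p,By\rangle=\langle B^\star p,y\rangle$. Lemma 2.2 now gives

$$q'''\simeq\langle p,y'\rangle,\qquad q''''\simeq4\langle p',y'\rangle-\langle p,u\rangle .$$

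Let $r=|p|$ and $\nu=p/r$. Then $q'''=rr'''+3r'r''$ and $q''''=rr''''+4r'r'''+3(r'')^2$. Since $p'-r'\nu=r\nu'$ and $u=|u|\nu$, it follows that

$$r''''+|u|\simeq4\langle\nu',y'\rangle .$$

The right-hand side is bounded, and it remains to prove its equicontinuity. Write $y'=\zeta-U$ with $U(x)=\int_0^xu$. Both $U$ and $\zeta$ are bounded in $X$. Because $\langle\nu',u\rangle=0$, the derivative $\langle\nu',U\rangle'=\langle\nu'',U\rangle$ is bounded. For fixed $v\in D(B^\star)$, the derivative $\langle v,\zeta\rangle'=\langle B^\star v,y\rangle$ is bounded as well. Since $D(B^\star)$ is dense and the $\nu'$ are relatively compact in $C(E;X)$, the functions $\langle\nu',\zeta\rangle$ are equicontinuous. ∎

For fixed $y_d$ with $|p_0|>\beta/2$ on $E$, the three lemmas yield

$$w_\alpha\to w_0\ \text{in }C^2(E),\qquad g_\alpha\to g_0\ \text{in }C(E),\qquad w_0''''+\mu=g_0 .\tag{2.4}$$

### 2.3. Nondegeneracy

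**Assumption 2.4.** The set $K$ is a disjoint union of $J\ge1$ compact intervals of positive length and $I\ge0$ points. On the intervals, $\mu\ge c\,\mathrm dx$ for some $c>0$. At each of the $I$ points, $\mu$ has an atom and $w_0''<0$.

Let $[a,b]$ be one of the intervals. By (2.4), $\mu$ has density $g_0$ on $(a,b)$, so $g_0>0$ near $[a,b]$. At $b$ we have $w_0=w_0'=w_0''=0$ and $w_0'''(b+)=-\mu(\{b\})$. Just to the right of $b$, both $w_0''''>0$ and $w_0<0$ hold. This forces

$$M_b:=\mu(\{b\})>0,$$

and likewise $M_a>0$.

## 3. Oscillations of the scaled equation

After scaling, (2.3) will take the form

$$V''''+\max(V,-z)=0\quad\text{on }\mathbb R,\qquad 0<z_0\le z\le z_1,\quad |z'|\le1,\tag{3.1}$$

with constants $z_0,z_1$. Solutions exist globally. They depend continuously, in $C^3_{\rm loc}$, on their initial values and on $z$. Where $V\ge-z$, the equation is $V''''+V=0$. Every solution of this linear equation satisfies

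$$V(s+h)+V(s-h)=-2\cosh(\pi)\,V(s),\qquad h=\sqrt2\,\pi,\tag{3.2}$$

and hence has a zero in every closed interval of length $2h$. As in [1, 5], put

$$G=(V')^2-VV'',\qquad H=G'=V'V''-VV''',$$

so that $H'=(V'')^2+V\max(V,-z)\ge0$.

### 3.1. Crests and troughs

A zero of $V$ is *rising* if $V',V'',V'''$ are all positive there, and *falling* if they are all negative. A *crest* is the interval from a rising zero to the next zero. A *trough* is the interval from a falling zero to the next zero. The *strength* of a crest ending at $\tau$ is $m=-V'''(\tau)$.

**Lemma 3.1.** *Let $V\not\equiv0$ solve (3.1), with $H(s_0)\ge0$.*

*(a) The zeros of $V$ in $(s_0,\infty)$ are simple and form an unbounded sequence, along which $|V'|\to\infty$. From the second one on, they are alternately rising and falling.*

*(b) In a trough, each of $V',V'',V'''$ has exactly one zero, and this zero is simple.*

*(c) At the end $\tau$ of a crest, $cm\le-V'(\tau),-V''(\tau)\le Cm$ with absolute constants $c,C>0$.*

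*Proof.* (a) The zeros of $V$ are isolated, so $H$ is strictly increasing. By (3.2), $V$ cannot be positive on a half-line $(s,\infty)$. If it were negative there, then $V''''>0$ and $V$ would be eventually monotone. A negative limit, finite or not, gives $V''''\ge c>0$ and hence $V\to+\infty$. The limit zero contradicts (3.2). So the zeros are unbounded.

At each zero beyond $s_0$ we have $V'V''=H>0$ and $(V')^2=G$, and $G\to\infty$. If $V>0$ between two consecutive zeros, then $V''$ is concave there and passes from a positive to a negative value. So $V'''<0$ at the second zero. The case $V<0$ is symmetric.

(b) In a trough $V''''>0$. The three derivatives start negative and, by the argument just given, end positive. The claim follows successively for $V'''$, $V''$, and $V'$.

(c) On a crest the equation is linear. Consider its solutions with $V(0)=0$ and with $(V',V'',V''')(0)$ a unit vector in $[0,\infty)^3$. Their power series show that they are positive on $(0,1]$. By the argument in (a), their first positive zero is falling, and so it depends continuously on the data. Compactness and homogeneity give the claim. ∎

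With $t=s/\sqrt2$, define

$$\Phi(s)=\tfrac1{\sqrt2}(\cosh t\,\sin t+\sinh t\,\cos t).$$

This is the solution of the linear equation with $(\Phi,\Phi',\Phi'',\Phi''')(0)=(0,1,0,0)$. Let $L\approx3.345$ be its first positive zero, and set

$$\omega=\int_0^L\Phi=-\Phi'''(L)\approx3.697,\qquad \theta=(8\omega/3)^{1/2}.$$

**Lemma 3.2.** *Consider a sequence of pairs $(z,V)$ satisfying (3.1) with fixed $z_0,z_1$. Let each $V$ have a crest of strength $m$ ending at $\tau$, and let $[\sigma^+,\tau^+]$ be the next crest, of strength $m^+$. Suppose that $m\to\infty$ and that $\sup_{[\tau,\tau+5m/z_0]}|z-\bar z|\to0$ for some numbers $\bar z\in[z_0,z_1]$. Then*

$$\frac{\theta m^+}{\bar z}\sim\Bigl(\frac{\theta m}{\bar z}\Bigr)^3,\qquad \sigma^+-\tau\sim\frac{4m}{\bar z},\qquad \min_{[\tau,\sigma^+]}V''\sim-\frac{m^2}{2\bar z}.\tag{3.3}$$

*Moreover, $\tau^+-\sigma^+\to L$, and $\omega V(\sigma^++\cdot)/m^+-\Phi\to0$ uniformly on $[0,\tau^+-\sigma^+]$. Eventually, $\{V\le-z\}\cap[\tau,\sigma^+]$ is an interval whose ends are within $o(1)$ of $\tau$ and $\sigma^+$.*

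*Proof.* We may assume that $\bar z$ converges, and replace it by its limit. Put $U(t)=m^{-4}V(\tau+mt)$ and $t^+=(\sigma^+-\tau)/m$. By Lemma 3.1(c), $(U,U',U'',U''')(0)\to(0,0,0,-1)$. On $[0,t^+]$,

$$U''''=\min\bigl(m^4|U|,\,z(\tau+mt)\bigr)\in[0,z_1].$$

In particular $U\le-t^3/6+z_1t^4/24$, so $t^+\ge4/z_1$. Along a subsequence, $\min(t^+,5/z_0)\to t_\infty>0$, and $U$ converges with three derivatives to some $U_\infty\le0$ on $[0,t_\infty]$.

The limit is negative for small $t>0$, and $U_\infty''''=\bar z$ as long as it remains negative. Thus

$$U_\infty(t)=-t^3/6+\bar z\,t^4/24$$

up to $\min(t_\infty,4/\bar z)$. This polynomial has a simple zero at $4/\bar z$, so $U_\infty\le0$ forces $t_\infty\le4/\bar z<5/z_0$. Hence $t^+\to t_\infty$ and $U_\infty(t_\infty)=0$, that is, $t_\infty=4/\bar z$. This proves the last two relations in (3.3), and also

$$V'(\sigma^+)\sim\frac{8m^3}{3\bar z^2},\qquad V''(\sigma^+)=O(m^2),\qquad V'''(\sigma^+)=O(m).$$

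On the next crest, $V(\sigma^++\cdot)/V'(\sigma^+)$ solves the linear equation with initial values converging to those of $\Phi$. This gives the profile, the limit $L$, and $m^+\sim\omega V'(\sigma^+)$, which is the first relation in (3.3).

Finally, $|V'|\ge cm$ on $[\tau,\tau+1]$ and on $[\sigma^+-1,\sigma^+]$. On each of these intervals $V+z$ is therefore strictly monotone, with a zero within $O(1/m)$ of $\tau$ or $\sigma^+$, respectively. Between them, $V\le-cm<-z_1$ by Lemma 3.1(b). ∎

### 3.2. The universal constant

Now let $z\equiv1$ and $\phi(s)=e^t(\sin t-\cos t)$, again with $t=s/\sqrt2$. The local minima of $\phi$ lie at $s=2hj$, $j\in\mathbb Z$, and have the values $-e^{2\pi j}$. For $d>0$, let $V_d$ be the solution of (3.1) that equals $d\phi$ near $-\infty$.

Since $H(-\infty)=0$, the real line splits into alternating crests and troughs of $V_d$. Number the troughs consecutively, so that trough $j$ contains $2hj$ for all very negative $j$. Let $m_j(d)$ be the strength of the crest preceding trough $j$.

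**Lemma 3.3.** *The depths of the troughs of $V_d$ increase strictly with $j$. The limit*

$$\Lambda(d)=\lim_{j\to\infty}3^{-j}\log m_j(d)$$

*exists in $(0,\infty)$, is nondecreasing in $d$, and satisfies $\Lambda(e^{2\pi}d)=3\Lambda(d)$.*

*Proof.* Let $F(v)=\int_0^v\max(r,-1)\,\mathrm dr$. The quantity $V'V'''-\frac12(V'')^2+F(V)$ is constant, and it vanishes at $-\infty$. At the bottom of a trough of depth $D$, this gives $G=D\sqrt{2F(-D)}$. The right-hand side increases with $D$, and $G$ is strictly increasing in $s$. This proves the first claim.

By Lemma 3.1, $m_j\to\infty$. By Lemma 3.2, $\log(\theta m_{j+1})=3\log(\theta m_j)+o(1)$. Summing these relations with weights $3^{-j-1}$, from a large index on, shows that $\Lambda(d)$ exists and is positive. The scaling law follows from $V_{e^{2\pi}d}=V_d(\cdot+2h)$.

For monotonicity, let $c_j(d)>0$ be the value of $-V_d''$ at the zero of $V_d'''$ in trough $j$. It is continuous in $d$, and $c_j(d)=c_0(e^{2\pi j}d)$. We claim that $c_0$ is injective.

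Suppose $c_0(d)=c_0(\tilde d)$. Translate both solutions so that these zeros of the third derivative lie at $0$, and let $Z$ be their difference. Then $Z''(0)=Z'''(0)=0$. Also $ZZ''''\le0$, because the nonlinearity is monotone. Consequently

$$\int_{-\infty}^0(Z'')^2\le\bigl[Z'Z''-ZZ'''\bigr]_{-\infty}^0=0,$$

and $Z\equiv0$. So $V_{\tilde d}$ is a translate of $V_d$, with the numbering of the troughs preserved. For very negative $j$ the troughs of the two functions coincide. Hence the translation is trivial and $d=\tilde d$.

Since $c_0(d)=d\,c_0(1)$ for $d\le1$, the continuous injective function $c_0$ is increasing. By (3.3), $\Lambda(d)=\frac12\lim3^{-j}\log c_j(d)$, which is therefore nondecreasing. ∎

The constant in (1.1) is defined by

$$\Lambda_*:=4\Lambda(1).$$

## 4. The number and shape of the stripes

Assumption 2.4 holds throughout this section. Fix an interval $[a,b]$ of $K$. Choose $E=[a',b']$ with $a'<a$ and $b<b'$ such that $E\cap K=[a,b]$, and such that $g_0>0$ and $|p_0|>\beta/2$ on $E$. We study the end $b$; the end $a$ is symmetric. Limits are taken along an arbitrary sequence $\alpha\to0$, and the index $\alpha$ is mostly suppressed.

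### 4.1. Scaling

Let $\varepsilon=\alpha^{1/4}$ and $W(s)=\alpha^{-1}w_\alpha(\varepsilon s)$. Then

$$W''''+W_+=g_\alpha(\varepsilon s),\qquad W_+(s)=|u_\alpha(\varepsilon s)|.$$

Extend $g_\alpha$ and $g_0$ by constants beyond $E$. Let $z$ be the convolution of $g_\alpha(\varepsilon\,\cdot)$ with

$$\kappa(s)=\tfrac12e^{-|s|/\sqrt2}\sin\bigl(|s|/\sqrt2+\pi/4\bigr),$$

the fundamental solution of $\partial_s^4+1$. We have $\int\kappa=1$ and $\int\kappa^{(i)}=0$ for $i=1,2,3$. So (2.4) gives

$$z-g_0(\varepsilon\,\cdot)\to0,\qquad z',z'',z'''\to0\qquad\text{uniformly on }\mathbb R.\tag{4.1}$$

For small $\alpha$, the function $V=W-z$ solves (3.1) on $E/\varepsilon$, with $z_0=\frac12\min g_0$ and $z_1=2\max g_0$. We continue $V$ to $\mathbb R$ as a solution of (3.1), and keep the notation $W=V+z$.

A *gap* is a component of $\{W\le0\}$ lying between two stripes. Every crest in $E/\varepsilon$ belongs to a stripe. We shall often use that if $s\in E/\varepsilon$ and $W(s)\ge0$, then all cluster points of $\varepsilon s$ lie in $[a,b]$.

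### 4.2. The cascade

The first lemma identifies the outermost stripe.

**Lemma 4.1.** *Suppose that $V$ has a crest ending at $\tau\in E/\varepsilon$ whose strength satisfies $\liminf\varepsilon m>0$. Then $\varepsilon\tau\to b$ and $\varepsilon m\to M_b$. Eventually, $\{W>0\}\cap[\tau,b'/\varepsilon]$ is an interval of length $o(1)$.*

*Proof.* Choose $\delta\in(0,b'-b)$ with $2z_1\delta<\liminf\varepsilon m$. In a trough, $0\le V''''\le z_1$. Together with Lemma 3.1(c), this gives

$$V'''(\tau+s)\le-m/2,\qquad V'(\tau+s)\le-cm,\qquad V(\tau+s)\le-ms^3/12$$

for $0\le s\le\delta/\varepsilon$. Let $x_*\in[a,b]$ be a cluster point of $\varepsilon\tau$. The last inequality implies $w_0<0$ on $(x_*,x_*+\delta)$, so $x_*=b$. The assertion on $\{W>0\}$ follows from the second inequality and from $w_\alpha<0$ on $[b+\delta/2,b']$.

Fix $x\in(b,b+\delta)$. Near $x$ we have $w_\alpha''''=g_\alpha$, so $w_\alpha'''(x)\to w_0'''(x)$. On the other hand, $w_\alpha'''(x)=\varepsilon V'''(x/\varepsilon)+o(1)$, and hence

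$$|w_\alpha'''(x)+\varepsilon m|\le z_1(x-b)+o(1).$$

Letting $x\downarrow b$ gives $\varepsilon m\to M_b$. ∎

**Lemma 4.2.** *There are constants $R,C>0$ with the following property. Suppose that $V$ has a crest of strength $m_0\ge R$ ending at $\tau_0\in E/\varepsilon$. Let $\tau_0<\dots<\tau_n$ be the ends of this crest and of all later ones ending in $E/\varepsilon$, with strengths $m_j$. Then $\varepsilon\tau_0\to b$ and $\varepsilon m_n\to M_b$. For small $\alpha$ and all $0\le j<n$,*

$$m_{j+1}\ge2m_j,\qquad |\log m_{j+1}-3\log m_j|\le C,\qquad \tau_{j+1}-\tau_j\le Cm_j,\tag{4.2}$$

*and $\{W\le0\}$ has exactly one component in the trough after $\tau_j$.*

*Proof.* By (4.1), Lemma 3.2 applies to any sequence of crests with $m\to\infty$ and $\varepsilon m\to0$, taking $\bar z=g_0(\varepsilon\tau)$. Arguing by contradiction, we obtain $R,\eta_0>0$ such that, for small $\alpha$, (4.2) and the assertion on the trough hold for every crest with $R\le m_j\le\eta_0/\varepsilon$. Here $C$ depends only on $z_0$ and $z_1$.

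Take $0<\eta\le\eta_0$ with $b+2C\eta<b'$. Follow the crests from $\tau_0$ to the first index $n'$ with $m_{n'}>\eta/\varepsilon$. Then

$$\varepsilon(\tau_{n'}-\tau_0)\le C\varepsilon\sum_{j<n'}m_j\le2C\eta,$$

so $\tau_{n'}\in E/\varepsilon$ for small $\alpha$. Lemma 4.1 shows that $n'=n$, $\varepsilon\tau_n\to b$, and $\varepsilon m_n\to M_b$. Since $\eta$ can be arbitrarily small, $\varepsilon\tau_0\to b$. ∎

Next we find a point from which the cascade starts.

**Lemma 4.3.** *There are points $s_0$ with $\varepsilon s_0\to x_0:=(a+b)/2$ and $(V,V',V'',V''')(s_0)\to0$.*

*Proof.* Let $E'\subset[a,b]$ be a fixed interval of positive length. We first show that $V$ has a zero in $E'/\varepsilon$ for small $\alpha$. Otherwise, by (3.2), $V<0$ there along a subsequence. Then $V''''>0$, so $V$ is monotone on a subinterval of length at least $|E'|/(4\varepsilon)$. The part of this subinterval where $V>-z_0$ is an interval of length at most $2h$, again by (3.2). On the remaining part, $V''''\ge z_0$. Along a further subsequence, $\varepsilon^4V(\cdot/\varepsilon)$ thus has fourth derivative at least $z_0$ on a fixed subinterval of $[a,b]$. This contradicts its uniform convergence to $w_0=0$.

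Reflection changes the sign of $H$, and the assertion is symmetric. So we may assume $H(x_0/\varepsilon)\ge0$. By Lemma 3.1(a), the first four zeros beyond $x_0/\varepsilon$ enclose a crest. Let $s_0$ be its end and $m$ its strength. We have just shown that $\varepsilon s_0\to x_0$. Hence $m<R$ eventually, by Lemma 4.2.

Suppose $m\not\to0$. By Lemma 3.1(c), a subsequence of $V(s_0+\cdot)$ converges to a nontrivial solution of (3.1) with constant $z$ and $H(0)\ge0$. By Lemma 3.1(a) and (c), this solution has a crest of strength greater than $R$. That crest persists for $V$, at bounded distance from $s_0$, contradicting Lemma 4.2. So $m\to0$, and Lemma 3.1(c) completes the proof. ∎

**Proposition 4.4.** *Let $n$ be the number of gaps in $[s_0,b'/\varepsilon]$. Then*

$$\operatorname{dist}\bigl(\xi(\alpha)-n,\,[0,1]\bigr)\to0 .$$

*Proof.* It suffices to prove this along a subsequence.

*First step: the innermost gap.* Let $s_1$ be the first zero of $W$ beyond $s_0$. It lies in $E/\varepsilon$ because $w_\alpha(b')<0$. Lemma 4.3 and continuous dependence give $s_1-s_0\to\infty$.

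On $[s_0,s_1]$ the equation is linear and $V\ge-z_1$. By (3.2), $V\le z_1$ on $[s_0+h,s_1-h]$. Hence $V$ and its first three derivatives are uniformly bounded on $[s_0,s_1]$. Along a subsequence, $V(s_1+\cdot)$ converges in $C^3_{\rm loc}$ to a solution $V_*$ of (3.1) with a constant $z\equiv\bar z$.

On $(-\infty,0]$, the function $V_*$ is a bounded solution of the linear equation, with $V_*\ge-\bar z$ and $V_*(0)=-\bar z$. Therefore $V_*/\bar z$ is a translate of some $V_d$. We choose $d$ so that the origin lies in trough $0$. Since $d\phi$ reaches $-1$ in trough $0$ and does not go below $-1$ in trough $-1$,

$$1\le d\le e^{2\pi}.\tag{4.3}$$

*Second step: one gap per trough.* Transfer the numbering from $V_*$ to $V$. Thus $s_1$ lies in trough $0$, and the crest preceding trough $j$ has end $\tau_j$ and strength $m_j$. For each fixed $j$ we have $m_j\to\bar z\,m_j(d)$.

On trough $j$, the translated function $W$ converges in $C^2$ to $V_*+\bar z$. By Lemma 3.1(b), the limit has a single critical point there, which is a nondegenerate minimum. So for small $\alpha$ the trough contains at most one gap. It does contain one: for $j=0$ by the choice of $s_1$, and for $j\ge1$ because trough $j$ of $V_*$ is deeper than $\bar z$ by Lemma 3.3.

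Fix $j_0\ge0$ with $\bar z\,m_{j_0}(d)>R$ and apply Lemma 4.2 from crest $j_0$ on. It accounts for all later troughs. Together with Lemma 4.1, it shows that the last crest in $E/\varepsilon$ has index exactly $n$, and that $\varepsilon m_n\to M_b$. In particular, $n\to\infty$.

*Third step: counting.* Summing the middle inequality in (4.2) gives

$$\bigl|3^{-n}\log m_n-3^{-j}\log m_j\bigr|\le C3^{-j}\qquad(j_0\le j\le n).$$

Let first $\alpha\to0$ and then $j\to\infty$. This yields $3^{-n}\log m_n\to\Lambda(d)$. Since $\log m_n=\frac14\log(1/\alpha)+O(1)$, we conclude from (4.3) and Lemma 3.3 that

$$3^{\xi(\alpha)-n}=\frac{3^{-n}\log(1/\alpha)}{4\Lambda(1)}\to\frac{\Lambda(d)}{\Lambda(1)}\in[1,3].\qquad ∎$$

### 4.3. Main results

**Theorem 4.5.** *Under the standing assumptions and Assumption 2.4,*

$$N(\alpha)=\frac{2J}{\log3}\,\log\log\frac1\alpha+O(1)\qquad\text{as }\alpha\to0 .$$

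*More precisely, for every $\delta>0$ there is $\alpha_\delta>0$ such that*

$$N(\alpha)=I+J+2J\lfloor\xi(\alpha)\rfloor$$

*whenever $\alpha<\alpha_\delta$ and $\operatorname{dist}(\xi(\alpha),\mathbb Z)\ge\delta$.*

*Proof.* For small $\alpha$, all stripes lie in any prescribed neighborhood of $K$. Near an isolated point of $K$, the function $w_\alpha$ is strictly concave by (2.4), so there is at most one stripe. There is one because $\mu$ has an atom there.

Near an interval $[a,b]$ there are $1+n_a+n_b$ stripes, where $n_a$ and $n_b$ count the gaps on the two sides of $s_0$. By Proposition 4.4 and its mirror image, both numbers are $\xi(\alpha)+O(1)$. For small $\alpha$, both equal $\lfloor\xi(\alpha)\rfloor$ if $\operatorname{dist}(\xi(\alpha),\mathbb Z)\ge\delta$. ∎

To describe the stripes near the right end $b$, denote them by $S_0,S_1,\dots$, from the outside inward. Let $x_k$ be the left endpoint of $S_k$, and let $\mathsf m_k=\int_{S_k}|u_\alpha|\,\mathrm dx$ be its mass.

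**Theorem 4.6.** *Under the assumptions of Theorem 4.5, let $g=g_0(b)$. For every fixed $k\ge0$, as $\alpha\to0$,*

$$|S_k|\sim L\alpha^{1/4},\qquad \mathsf m_k\sim\frac{g\alpha^{1/4}}{\theta}\Bigl(\frac{\theta M_b}{g\alpha^{1/4}}\Bigr)^{3^{-k}},\qquad \operatorname{dist}(S_k,S_{k+1})\sim\frac{4\,\mathsf m_{k+1}}{g}.$$

*Moreover, in $X$ and uniformly for $s\in[0,L]$,*

$$\frac{\alpha^{1/4}}{\mathsf m_k}\,u_\alpha(x_k+\alpha^{1/4}s)\to\frac{\Phi(s)}{\omega}\,\frac{p_0(b)}{\beta}.$$

*Proof.* In the notation of Proposition 4.4, $S_k/\varepsilon$ contains crest $n-k$. By Lemma 4.2, $\varepsilon\tau_{n-k}\to b$, and $m_{n-k}$ is of exact order $\varepsilon^{-3^{-k}}$. So for $k\ge1$, Lemma 3.2 applies to crest $n-k$ with $\bar z=g$. Starting from $m_n\sim M_b/\varepsilon$, it gives

$$\theta m_{n-k}/g\sim\bigl(\theta M_b/(g\varepsilon)\bigr)^{3^{-k}}.$$

It also gives the lengths of the gaps, and the lengths and profiles of the crests.

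By Lemmas 3.2 and 4.1, $S_k/\varepsilon$ exceeds its crest by two intervals of length $o(1)$, on which $0<W\le z_1$. Hence $\mathsf m_k\sim\varepsilon m_{n-k}$. Finally, $u_\alpha=|u_\alpha|\,p_\alpha/|p_\alpha|$, and $p_\alpha\to p_0$ uniformly. ∎

The successive gaps thus have lengths of order $\alpha^{1/6},\alpha^{2/9},\alpha^{13/54},\dots$. The first of them determines the device cost.

**Corollary 4.7.** *Under the assumptions of Theorem 4.5,*

$$\|u_\alpha\|_{0,2}=|K|-\alpha^{1/6}\sum_{b}\Bigl(\frac{24M_b}{\omega\,g_0(b)}\Bigr)^{1/3}+o(\alpha^{1/6}),$$

*where the sum runs over all $2J$ endpoints of the intervals of $K$.*

*Proof.* By Theorem 4.6, the outermost gap at $b$ contributes the stated term. By (4.2), the other gaps at $b$ have total length $O(\varepsilon m_{n-2})=O(\alpha^{2/9})$. We also have $\int(w_\alpha)_+\le C\alpha$. Since $w_\alpha''\le-c$ near an isolated point of $K$, the stripe there has length $O(\alpha^{1/3})$. It remains to show that $x_\alpha:=\varepsilon\tau_n$ is within $o(\alpha^{1/6})$ of $b$.

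The bound on $\int(w_\alpha)_+$ and the $C^2$ bound on $w_\alpha$ near $K$ give $\max w_\alpha\le C\alpha^{2/3}$. By (2.1) and (2.2),

$$\|y_\alpha-y_0\|_{L^2(\Omega)}^2=\int\langle p_0-p_\alpha,\,\mathrm d(u_\alpha-u_0)\rangle\le\int w_\alpha\,\mathrm d\mu\le C\alpha^{2/3}.$$

Therefore $\|p_\alpha-p_0\|_{H^2(0,1;X)}\le C\alpha^{1/3}$, and so $\|w_\alpha''-w_0''\|_{L^2(E)}\le C\alpha^{1/3}$.

Take $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\psi(0)=1$. Set $\ell=\alpha^{1/5}$ and $\psi_\ell=\psi((\cdot-x_\alpha)/\ell)$. Testing (2.3) and (2.4) with $\psi_\ell$ gives

$$\int\psi_\ell|u_\alpha|\,\mathrm dx-\int\psi_\ell\,\mathrm d\mu=O(\ell)+O(\ell^{-3/2}\alpha^{1/3})=o(1).$$

The first integral is at least $M_b-o(1)$, because $|S_0|=o(\ell)$. The second equals $\psi_\ell(b)M_b+O(\ell)$. Hence $\psi_\ell(b)>0$ for small $\alpha$, and $|x_\alpha-b|<\alpha^{1/5}$. ∎

## 5. Examples

### 5.1. Stability of the assumption

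**Proposition 5.1.** *For given $\beta$, $I$, and $J$, the desired states satisfying Assumption 2.4 form an open subset of $\mathcal Y$.*

*Proof.* Let $y_d^k\to y_d$ in $\mathcal Y$, where $y_d$ satisfies the assumption. By (2.2), $y_d-y_0$ is the $L^2$-projection of $y_d$ onto $\{v:|\mathcal S^\star v|\le\beta\}$. So $p_0^k\to p_0$ uniformly and, as in Lemma 2.1, $\mu^k\rightharpoonup\mu$. Lemmas 2.2 and 2.3 then give $w_0^k\to w_0$ in $C^2$ and $g_0^k\to g_0$ uniformly near $K$.

Near an isolated point of $K$, strict concavity allows at most one point of $K^k$. Weak convergence shows that there is one and that it carries mass.

Near an interval of $K$ we have $g_0^k\ge c>0$. Suppose that $w_0^k<0$ between two points of $K^k$ there. Then $(w_0^k)''$ is strictly convex between them and nonpositive at both, hence negative between them. This is impossible, since $(w_0^k)'$ vanishes at both points. So $K^k$ is locally an interval. It has positive length because $\mu^k\rightharpoonup\mu$, and the density on it is $g_0^k$. ∎

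### 5.2. An elliptic and a parabolic example

**Proposition 5.2.** *In Example 1.1, let $y_d(x)=Y(x)\chi$, where $B\chi=\lambda\chi$, $|\chi|=1$, $Y\in C^\infty[0,1]$, and $Y(0)=Y(1)=0$. Suppose that $f=-Y''+\lambda Y$ is nonzero at $0$ and $1$ and has exactly $J-1$ zeros, all simple. Then Assumption 2.4 holds, with this $J$ and with $I=0$, for all sufficiently small $\beta$.*

*Proof.* Let $A=-\partial_x^2+\lambda$. For $P\in C^2$ with $P=P''=0$ at $0$ and $1$, the control $(f-A^2P)\chi$ has adjoint state $P\chi$. We take $P=\beta\operatorname{sign}f$ outside short transition intervals at $0$, at $1$, and around the zeros of $f$. On these intervals we solve $A^2P=f$, with $C^2$ matching at their free ends.

At $x=0$, assume $f(0)>0$. Substitute $x=\delta s$ and $P=\beta Q$, with $\delta^4=\beta/f(0)$. For $\delta=0$ the equation becomes $Q''''=1$, and the matching problem is solved on $[0,\ell]$ by

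$$Q=1-(\ell-s)^3(\ell+s)/24,\qquad \ell^4=24 .$$

The point $x=1$ is treated symmetrically. At a zero $\bar x$ of $f$, assume $f'(\bar x)>0$. Substitute $x=\bar x+\delta s$, with $\delta^5=\beta/f'(\bar x)$. The limit equation $Q''''=s$ is solved on $[-\ell,\ell]$ by the odd function with

$$Q'=(\ell^2-s^2)^2/24,\qquad \ell^5=45 .$$

In both cases $Q'''>0$ at the free ends and $|Q|<1$ elsewhere.

Regard the initial values of $Q$ and the free ends as unknowns. This gives a square system depending smoothly on $\delta$. An element of the kernel of its linearization at $\delta=0$ consists of displacements $\dot\ell$ and a cubic $\dot Q$, with $\dot Q=\dot Q'=\dot Q''+Q'''\dot\ell=0$ at each free end. In the first case, also $\dot Q(0)=\dot Q''(0)=0$, so $\dot Q$ is odd. In either case $\dot Q$ has two double zeros. Thus $\dot Q=0$ and $\dot\ell=0$.

The implicit function theorem now gives solutions for small $\delta$, with the same strict inequalities. The atoms of $f-A^2P$ at the free ends have the sign of $P$. On the $J$ intervals where $|P|=\beta$, the density of $\mu$ is $|f|-\lambda^2\beta\ge c\beta^{1/5}$. So (2.2) and Assumption 2.4 hold. ∎

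*Example 5.3.* The elliptic test problem [6, Example 5.1] has $y_d=\frac16e^{2x_1}\sin(2\pi x_1)\sin(2\pi x_2)$. Here $\lambda=4\pi^2$, and $f$ is a multiple of

$$e^{2x}\bigl((8\pi^2-4)\sin2\pi x-8\pi\cos2\pi x\bigr),$$

which has two simple zeros in $(0,1)$ and none at the ends. Without control bounds and for every sufficiently small $\beta$, formula (1.2) therefore reads

$$N(\alpha)=3+6\lfloor\xi(\alpha)\rfloor .$$

*Example 5.4.* For the heat equation and any $\beta>0$, take $0<\ell<\frac12$ and $\chi\in C_c^\infty(0,T)$ with $|\chi|=1$. Let $P$ be symmetric about $\frac12$, with

$$P(x)=\beta\bigl(1-\ell^{-4}(\ell-x)_+^3(\ell+x)\bigr)\qquad\text{on }[0,\tfrac12].$$

Then $P''''=c-\mu$, where $c=24\beta/\ell^4$ and

$$\mu=c\,\mathbf 1_{[\ell,1-\ell]}\,\mathrm dx+\tfrac{c\ell}2(\delta_\ell+\delta_{1-\ell}).$$

Set $y_d=\mathcal S(c\chi-P\chi_{tt})$. This function belongs to $\mathcal Y$, since the source is continuous, smooth in $t$, and zero near $t=0$. From $(\partial_t-\partial_x^2)(-\partial_t-\partial_x^2)=\partial_x^4-\partial_t^2$ we see that $u_0=\chi\mu$ has adjoint state $P\chi$. Hence (2.2) and Assumption 2.4 hold with $J=1$ and $I=0$.

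By Proposition 5.1, both examples persist under small perturbations of $y_d$ in $\mathcal Y$, which need not have product form.

### 5.3. Size of the constant

The function $V_1$ is piecewise explicit. Evaluating it gives $m_1(1)=e^{5\pi/4}$ and $m_2(1)\approx1.46\cdot10^6$, which leads to the numerical estimate $\Lambda_*\approx\frac49\log(\theta m_2(1))\approx6.8$. This value is not used in the proofs. According to it, $\xi(\alpha)$ passes $1$ and $2$ near $\alpha=10^{-9}$ and $\alpha=10^{-27}$. These figures only indicate the scale, since (1.2) is asymptotic. They suggest why the cascade was not reported in [6], where $\alpha\ge10^{-8}$.

## 6. Conclusion and discussion

For one sparse direction, no control bounds, and a nondegenerate limit, the $L^2$ cost does not preserve the number of devices. Each isolated point of the limit support yields one stripe, but each edge of an interval sheds about $\log_3\log(1/\alpha)$ additional stripes. Their number, width, and profile are asymptotically independent of the data, and are the same for the Poisson and heat equations. The same cascade makes the regularized support slightly smaller in measure than the limit support.

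Several questions remain. We have not described the transitions where $\xi(\alpha)$ is close to an integer, and our thresholds $\alpha_\delta$ are not explicit. Control bounds exclude the edge atoms and so change the mechanism. With two or more sparse directions, we expect nested thin layers along a smooth free boundary. A proof would require regularity results for a vector-valued fourth-order obstacle problem that go well beyond the classical scalar theory [4].

## References

[1] E. Berchio, A. Ferrero, F. Gazzola, and P. Karageorgis, *Qualitative behavior of global solutions to some nonlinear fourth order differential equations*, J. Differential Equations, 251 (2011), pp. 2696–2727.

[2] E. Casas, R. Herzog, and G. Wachsmuth, *Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations*, ESAIM Control Optim. Calc. Var., 23 (2017), pp. 263–295.

[3] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

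[4] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[5] F. Gazzola and R. Pavani, *Wide oscillation finite time blow up for solutions to nonlinear fourth order differential equations*, Arch. Ration. Mech. Anal., 207 (2013), pp. 717–752.

[6] R. Herzog, G. Stadler, and G. Wachsmuth, *Directional sparsity in optimal control of partial differential equations*, SIAM J. Control Optim., 50 (2012), pp. 943–963.

[7] J. H. Kim, Y. J. Ahn, Y. H. Jang, and J. R. Barber, *Contact problems involving beams*, Internat. J. Solids Structures, 51 (2014), pp. 4435–4439.

[8] K. Kunisch, K. Pieper, and B. Vexler, *Measure valued directional sparsity for parabolic optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3078–3108.

[9] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, RI, 1968.

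[10] A. C. Lazer and P. J. McKenna, *Large-amplitude periodic oscillations in suspension bridges: Some new connections with nonlinear analysis*, SIAM Rev., 32 (1990), pp. 537–578.

[11] W. Leighton and Z. Nehari, *On the oscillation of solutions of self-adjoint linear differential equations of the fourth order*, Trans. Amer. Math. Soc., 89 (1958), pp. 325–377.

[12] F. Tröltzsch and D. Wachsmuth, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, Math. Control Relat. Fields, 8 (2018), pp. 135–153.

[13] N.-C. Tsai and R. A. Westmann, *Beam on tensionless foundation*, J. Engrg. Mech. Div., 93 (1967), no. 5, pp. 1–12.

[14] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.

[15] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
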